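# Optimal Regularization of the Proximal Point Algorithm under Superlinear and Sharp Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the zero of a maximal monotone operator nearest to a given point can be computed from $N$ exact resolvents with steps at most $c$. The setting is an infinite-dimensional separable Hilbert space, and the nearest zero lies within distance $R$. Under Luque's growth condition of order $s>1$, the optimal worst-case error has order $N^{-(s-1/2)}$. For subdifferentials it has order $N^{-s}$, while the prox-Tikhonov method cannot do better than $N^{-s/2}$. If the operator has no value of norm below $\rho$ outside its zero set, and $c\rho<R$, the optimal error has order $(1-\sqrt{c\rho/R})^N$. The lower bounds cover adaptive and randomized methods. They are attained by a prox-Tikhonov method with one inertial term, together with a warm start or a safeguard.

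**Mathematics Subject Classification.** 47H05, 47J25, 65J15, 90C60

**Key words:** growth condition, inertial method, maximal monotone operator, oracle complexity, proximal point algorithm, regularization method

## 1. Introduction

Let $T$ be a maximal monotone operator in a real Hilbert space $H$, with nonempty zero set $S=T^{-1}(0)$. Write $J_c^T=(I+cT)^{-1}$ for its resolvent, $P_S$ for the metric projection onto $S$, and $d(x,S)$ for the distance from $x$ to $S$.

Rockafellar's proximal point algorithm [14] converges weakly to a point of $S$, and Güler [7] showed that norm convergence can fail. Extending the prox-Tikhonov method of Lehdili and Moudafi [10], Xu [20] studied the regularization method

$$x^{k+1}=J_{c_k}^T\big((1-t_k)x^k+t_ku\big),\tag{1.1}$$

a relative of Halpern's iteration [9]. For suitable parameters it converges strongly to $P_Su$, the zero nearest to the given point $u$.

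The speed of proximal methods is governed by growth conditions

$$d(x,S)\le\omega(\|v\|)\quad\text{whenever }v\in Tx.\tag{1.2}$$

Here the *modulus* $\omega:[0,\infty)\to[0,\infty]$ is nondecreasing, and infinite values make the condition local. Luque [11] identified two cases in which the unregularized algorithm is very fast. If $\omega(r)=ar^s$ near $0$ with $s>1$, it converges superlinearly. If $T$ is *sharp*, meaning that (1.2) holds with

$$\omega_\rho(r)=0\quad(r<\rho),\qquad \omega_\rho(r)=\infty\quad(r\ge\rho),$$

it terminates finitely. Its limit, however, need not be $P_Su$.

Less is known about the speed of convergence to $P_Su$. Halpern's iteration is optimal for reducing the fixed point residual [13], but a small residual does not locate the nearest zero. Barros et al. [2] obtained norm rates for Halpern-type iterations under Hölder error bounds of exponent at most one. Samadi and Yousefian [16] analysed regularized extragradient methods, including under weak sharpness. Accelerated rates are known for convex minimization [4, 8], where the proofs use the objective function.

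In this paper we find the best possible rate for general maximal monotone operators in both of Luque's cases. Fix $u\in H$ and $c,R>0$. Let $\mathcal M(\omega,R)$ be the class of maximal monotone operators that satisfy (1.2) and $d(u,S)\le R$. Let $\mathcal M_\partial(\omega,R)$ be its subclass of convex subdifferentials.

An *$N$-step method* successively chooses points $\zeta^k\in H$ and steps $c_k\in(0,c]$, receives $J_{c_k}^T\zeta^k$ for $k=1,\dots,N$, and returns a point $y$. Every choice is a Borel function of the earlier answers and a random seed. Some bound on the steps is needed, because $J_c^Tu\to P_Su$ as $c\to\infty$. For $H$ separable and infinite-dimensional, put

$$E_N=\inf_{\text{methods}}\ \sup_{T\in\mathcal M(\omega,R)}\mathbb E\,\|y-P_Su\|,$$

and define $E_N^\partial$ in the same way with $\mathcal M_\partial(\omega,R)$. Our results give the following orders as $N\to\infty$.

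| | Growth of order $s>1$ | Sharp, with $\mu=c\rho/R<1$ |
|---|---|---|
| Method (1.1), with $x^0=u$, $0\le t_k<1$, $c_k\le c$ | at best $N^{-s/2}$ | root rate at best $1-\mu$ |
| $E_N$ | $N^{-(s-1/2)}$ | $(1-\sqrt\mu)^N$ |
| $E_N^\partial$ | $N^{-s}$ | $(1-\sqrt\mu)^N$ |

Thus (1.1) can be accelerated even when $T$ has no potential. The absence of a potential costs a factor of exact order $\sqrt N$ for finite $s$, and at most a constant in the sharp case. Section 3 gives the accelerated method, and Section 4 gives the lower bounds.

## 2. Preliminaries

Let $s>1$. We call $\omega$ *superlinear of order at most $s$* if, on some interval $(0,r_1]$,

- $\omega$ is positive and finite;
- $\omega(r)/r$ is nondecreasing and tends to $0$ as $r\downarrow0$;
- $\omega(r)/r^s$ is nonincreasing.

Examples are $ar^s$ and $r/\log(1/r)$.

Replacing $T$ by $x\mapsto(c/R)T(u+Rx)$ replaces $\omega(r)$ by $\omega(Rr/c)/R$, replaces $\rho$ by $\mu=c\rho/R$, and divides all errors by $R$. In all lemmas and proofs we therefore assume

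$$u=0,\qquad c=R=1.$$

We write $J=J_1^T$ and $p=P_S0$, so that $\|p\|\le1$. An estimate is *uniform* if its constants and its range of indices do not depend on $T\in\mathcal M(\omega,R)$.

We use standard subdifferential calculus, and the fact that adding an everywhere defined continuous monotone map to a maximal monotone operator preserves maximality [3].

**LEMMA 2.1.** *Let $x=J\zeta$ and $v=\zeta-x\in Tx$. For every $y\in H$,*

$$\langle v,y-x\rangle\le\|v\|\,d(y,S),\qquad \|v\|\le d(\zeta,S),\qquad \langle p,y-p\rangle\ge-d(y,S).$$

*Proof.* Monotonicity gives $\langle v,P_Sy-x\rangle\le0$, which implies the first inequality. Taking $y=\zeta$ gives the second. The third follows from $\langle p,P_Sy-p\rangle\ge0$. $\square$

**LEMMA 2.2.** *Let $k_0>q\ge1$. Suppose that, for $k\ge k_0$, we have $a_k\ge0$ and $a_{k+1}\le(1-q/k)a_k+b_k$, where $k^qb_k$ is positive and nondecreasing. Then $a_{k+1}\le2kb_k$ for $k\ge\max\{k_0,a_{k_0}/b_{k_0}\}$.*

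*Proof.* Bernoulli's inequality gives $k^qa_{k+1}\le(k-1)^qa_k+k^qb_k$. Summing,

$$k^qa_{k+1}\le k_0^qa_{k_0}+k^{q+1}b_k\le(a_{k_0}/b_{k_0}+k)\,k^qb_k.\qquad\square$$

Throughout, $\{w^k\}$ denotes the following instance of (1.1):

$$w^0=u,\qquad w^{k+1}=J_c^T\Big(\frac{k}{k+2}w^k+\frac{2}{k+2}u\Big).\tag{2.1}$$

With a constant step, (1.1) converges strongly to $P_Su$ whenever $t_k\to0$, $\sum t_k=\infty$ and $\sum|t_{k+1}-t_k|<\infty$ [20, Theorem 3.3]. Hence $w^k\to P_Su$ for every maximal monotone $T$ with a zero. The residual estimate in the next lemma follows Sabach and Shtern [15].

**LEMMA 2.3.** *For $k\ge1$ we have $\|w^k-p\|\le1$, and $Tw^k$ contains a vector of norm at most $8/(k+1)$. If $\omega(r)=o(r)$, then uniformly*

$$d(w^k,S)=o(1/k),\qquad \|w^k-p\|^2=O(1/k).$$

*Proof.* Nonexpansiveness and induction give $\|w^k-p\|\le1$, so $\|w^k\|\le2$. The numbers $\Delta_k=\|w^{k+1}-w^k\|$ therefore satisfy $\Delta_0\le2$ and

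$$\Delta_k\le\frac{k}{k+2}\Delta_{k-1}+\frac4{(k+1)(k+2)}.$$

Thus $\Delta_k\le4/(k+2)$, and the vector $\frac{k}{k+2}w^k-w^{k+1}\in Tw^{k+1}$ has norm at most $8/(k+2)$. The distance estimate now follows from (1.2).

Put $A_k=\|w^k-p\|^2$ and $t=2/(k+2)$. Monotonicity and Lemma 2.1 give

$$A_{k+1}\le\langle(1-t)w^k-p,\,w^{k+1}-p\rangle\le\tfrac{1-t}{2}(A_k+A_{k+1})+t\,d(w^{k+1},S).$$

Hence $A_{k+1}\le(1-t)A_k+2t\,d(w^{k+1},S)$. Multiplying by $(k+1)(k+2)$ and summing, we obtain $k(k+1)A_k\le4\sum_{j\le k}j\,d(w^j,S)=O(k)$. $\square$

The last lemma is a form of the resisting oracle argument of Nemirovsky and Yudin [12]; see also [19] for randomized methods and proximal oracles. A *frame* is an orthonormal family $(e_0,\dots,e_n)$.

**LEMMA 2.4.** *Let $0=n_0<n_1<\dots<n_N=n$ and $\eta,D>0$. Suppose that each frame is assigned maximal monotone operators $T^+,T^-,A_1,\dots,A_N$ such that*

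(i) *the zeros of $T^+$ and $T^-$ nearest to $0$ are at distance at least $2D$;*

(ii) *$A_k$ depends only on $e_0,\dots,e_{n_k}$;*

(iii) *$J_{c'}^{T^\pm}\zeta=J_{c'}^{A_k}\zeta$ whenever $0<c'\le1$ and $|\langle\zeta,e_j\rangle|\le\eta$ for all $j>n_{k-1}$.*

*Then every $N$-step method has worst-case expected error at least $D$ over the operators $T^\pm$ of all frames.*

*Proof.* Fix a method, a number $\varepsilon>0$ and an orthonormal sequence $\{f_l\}$. Put $e_0=f_0$. We choose the frame inductively, answering the $k$th query with the resolvent of $A_k$.

Once $e_0,\dots,e_{n_{k-1}}$ are chosen, the queries $\zeta^1,\dots,\zeta^k$ are well-defined random vectors by (ii). For every seed, $\langle\zeta^i,f_l\rangle\to0$ as $l\to\infty$. We can therefore choose $e_j$, for $n_{k-1}<j\le n_k$, among the unused $f_l$ so that

$$\mathbb P\Big(\max_{i\le k}|\langle\zeta^i,e_j\rangle|>\eta\Big)\le\varepsilon/n.$$

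With probability at least $1-\varepsilon$, (iii) applies to every query. On this event the method receives the same answers from $T^+$ as from $T^-$, and returns the same point. By (i), its two expected errors sum to at least $2(1-\varepsilon)D$. $\square$

## 3. The Inertial Regularization Method

Xu's analysis of (1.1) starts from the contraction $x\mapsto J_c^T((1-t)x+tu)$. If $x$ is its fixed point and $\zeta=(1-t)x+tu$, then $x=u+(x-\zeta)/t$. The residual of a resolvent step thus supplies a second estimate of the fixed point. We average these estimates and feed the average back:

$$\begin{aligned}
\zeta^k&=(1-t_k-\beta_k)x^k+\beta_kz^k+t_ku,\qquad \beta_k=2\theta_k(1-\theta_k),\\
x^{k+1}&=J_c^T\zeta^k,\\
z^{k+1}&=(1-\theta_k)z^k+\theta_k\Big(u+\frac{x^{k+1}-\zeta^k}{t_k}\Big).
\end{aligned}\tag{3.1}$$

Here $t_k>0$, $0\le\theta_k\le1$ and $\gamma_k:=t_k+\beta_k\le1$. The choice $\theta_k=0$ gives (1.1). In the proofs we write

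$$v^{k+1}=\zeta^k-x^{k+1},\qquad d_k=d(x^k,S),\qquad U_k=\langle p,x^k-p\rangle.$$

Lemma 2.1 gives $U_k\ge-d_k$.

**LEMMA 3.1.** *Put $\xi^k=(1-\gamma_k)x^k+\gamma_kp$ and $V^k=v^{k+1}+t_kp$. Then*

$$\begin{aligned}
&\|z^{k+1}-p\|^2+U_{k+1}+\frac{t_k-\theta_k^2}{t_k^2}\|V^k\|^2\\
&\qquad=(1-\theta_k)^2\|z^k-p\|^2+(1-\gamma_k)U_k+\frac1{t_k}\langle v^{k+1},\xi^k-x^{k+1}\rangle.
\end{aligned}\tag{3.2}$$

*Moreover,*

$$\langle v^{k+1},\xi^k-x^{k+1}\rangle\le(1-\gamma_k)\|v^{k+1}\|\,d_k,\tag{3.3}$$

$$\|v^{k+1}\|\le d_k+\beta_k\|z^k-p\|+t_k.\tag{3.4}$$

*Proof.* We have $\zeta^k=\xi^k+\beta_k(z^k-p)-t_kp$, and convexity of $S$ gives $d(\xi^k,S)\le(1-\gamma_k)d_k$. So (3.3) and (3.4) follow from Lemma 2.1. Next,

$$\beta_k(z^k-p)=x^{k+1}-\xi^k+V^k,\qquad z^{k+1}-p=(1-\theta_k)(z^k-p)-\frac{\theta_k}{t_k}V^k.$$

Squaring the second relation and inserting the first gives

$$\|z^{k+1}-p\|^2=(1-\theta_k)^2\|z^k-p\|^2-\frac1{t_k}\langle V^k,x^{k+1}-\xi^k\rangle-\frac{t_k-\theta_k^2}{t_k^2}\|V^k\|^2.$$

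This is (3.2), because $\langle p,x^{k+1}-\xi^k\rangle=U_{k+1}-(1-\gamma_k)U_k$. $\square$

We treat sharp operators first. For them the points $x^k$ can be kept inside $S$.

**THEOREM 3.2.** *Let $T\in\mathcal M(\omega_\rho,R)$, where $0<\mu=c\rho/R<1$. Start (3.1) at $k_0=\lceil8/\mu\rceil$ from $x^{k_0}=z^{k_0}=w^{k_0}$, with*

$$\sigma_{k_0}=\sqrt2,\qquad \theta_k=\sqrt{\sigma_k^2+\mu}-\sigma_k,\qquad t_k=\theta_k^2,\qquad \sigma_{k+1}=(1-\theta_k)\sigma_k.$$

*Then $\|z^k-P_Su\|\le K_\mu R\,(1-\sqrt\mu)^k$ for $k\ge k_0$, where $K_\mu$ depends only on $\mu$.*

*Proof.* We show by induction that

$$x^k\in S,\qquad \|z^k-p\|^2+U_k\le\sigma_k^2.\tag{3.5}$$

For $k=k_0$ this follows from Lemma 2.3. Assume (3.5). Then $U_k\ge0$, so $\|z^k-p\|\le\sigma_k$, and (3.4) gives

$$\|v^{k+1}\|<2\theta_k\sigma_k+\theta_k^2=\mu.$$

Sharpness yields $x^{k+1}\in S$. Since $d_k=0$ and $1-\gamma_k=(1-\theta_k)^2$, relations (3.2) and (3.3) complete the induction.

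The numbers $\sigma_k$ decrease, so the $\theta_k$ increase and $\sum\sigma_k<\infty$. Also $1-\theta_k\le1-\sqrt\mu+\sigma_k$. Therefore

$$\sigma_k\le\sqrt2\,(1-\sqrt\mu)^{k-k_0}\prod_{j\ge k_0}\Big(1+\frac{\sigma_j}{1-\sqrt\mu}\Big),$$

and the product converges. $\square$

Under superlinear growth the iterates need not lie in $S$, and the last term of (3.2) can be positive. We control it by doubling $t_k$, which makes the coefficient of $\|V^k\|^2$ positive. Define

$$\Phi_k=\|z^k-p\|^2+(U_k+d_k)+d_k^2/t_k.$$

Each of the three summands is nonnegative.

**LEMMA 3.3.** *Suppose that $T\in\mathcal M(\omega,1)$ and $\omega(r)\le r/16$ for $0\le r\le r_*$. Let $t_k=2\theta_k^2$, $0<\theta_k\le1/2$ and $t_{k+1}\ge t_k/2$. If $\max\{\|v^{k+1}\|,2t_k\}\le r_*$, then*

$$\Phi_{k+1}\le(1-\theta_k)^2\Phi_k+2\omega(2t_k).\tag{3.6}$$

*Proof.* Write $t=t_k$ and $r=\|v^{k+1}\|$. We have $\gamma_k=2\theta_k$, and the coefficient of $\|V^k\|^2$ in (3.2) is $1/(2t)$. Since $r\le t+\|V^k\|$,

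$$\frac{rd_k}{t}\le d_k+\frac{d_k^2}{t}+\frac{\|V^k\|^2}{4t}.$$

Using (3.2), (3.3) and $1-2\theta_k\le(1-\theta_k)^2$, we get

$$\Phi_{k+1}\le(1-\theta_k)^2\Phi_k+\Big[d_{k+1}+\frac{2d_{k+1}^2}{t}-\frac{\|V^k\|^2}{4t}\Big].$$

If $r\le2t$, then $d_{k+1}\le\omega(2t)\le t/8$, so the bracket is at most $2\omega(2t)$. If $r>2t$, then $\|V^k\|\ge r/2$ and $d_{k+1}\le r/16\le r^2/(32t)$. In this case the bracket is at most

$$\Big(\frac1{32}+\frac1{128}-\frac1{16}\Big)\frac{r^2}{t}<0.\qquad\square$$

A safeguard turns this local estimate into a global method that needs to know neither $\omega$ nor $R$. Fix $s>1$ and tolerances $\varepsilon_k>0$ with $\varepsilon_k\to0$ and $\sqrt k\,\varepsilon_k\to\infty$. Put

$$\theta_k=4s/k,\qquad t_k=2\theta_k^2,\qquad k\ge k_0:=\lceil8s\rceil.$$

Run (3.1) from $x^{k_0}=z^{k_0}=w^{k_0}$ alongside (2.1), with two rules.

- *Reset.* If $\|x^{k+1}-\zeta^k\|>\varepsilon_k$, replace both $x^{k+1}$ and $z^{k+1}$ by $w^{k+1}$.
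- *Output.* Put $y^k=z^k$ if $\|z^k-w^k\|\le\varepsilon_k$, and $y^k=w^k$ otherwise.

Computing $y^k$ takes at most $2k$ resolvents.

**THEOREM 3.4.** *The sequence $\{y^k\}$ converges strongly to $P_Su$ for every maximal monotone $T$ with a zero. If $\omega$ is superlinear of order at most $s$, there is an index $k_*$, independent of $T$, such that for $k\ge k_*$,*

$$\|y^{k+1}-P_Su\|^2\le4kR\,\omega\Big(\frac{64s^2R}{ck^2}\Big)\quad\text{if }T\in\mathcal M(\omega,R),\tag{3.7}$$

$$\|y^{k+1}-P_Su\|^2\le9sR\,\omega\Big(\frac{128s^2R}{ck^2}\Big)\quad\text{if }T\in\mathcal M_\partial(\omega,R).\tag{3.8}$$

*Proof.* The first assertion follows from $\|y^k-w^k\|\le\varepsilon_k$. For the rest, $v^{k+1}$ denotes the residual before a possible reset, while $d_k$, $U_k$ and $\Phi_k$ refer to the points after it.

We first show that the resets stop. Choose $r_*>0$ as in Lemma 3.3. By Lemma 2.3 there is a uniform index $k_1\ge k_0$ such that

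$$\varepsilon_k\le r_*,\qquad 2t_k\le r_*,\qquad d(w^k,S)^2\le t_k\qquad(k\ge k_1).$$

Let $k\ge k_1$. If step $k$ ends with a reset, then $\Phi_{k+1}\le4$. Otherwise (3.6) applies, and since $2\omega(2t_k)\le\theta_k^2/2$, it gives $\Phi_{k+1}\le\max\{\Phi_k,1\}$. The value $\Phi_{k_1}$ is uniformly bounded, because only a fixed number of steps precede it and $\|J\zeta-p\|\le\|\zeta-p\|$ for all $\zeta$.

Hence $\{\Phi_k\}$ is uniformly bounded. In particular $d_k=O(1/k)$, and (3.4) gives $\|v^{k+1}\|=O(1/k)$. So no reset occurs from some uniform index $k_2\ge k_1$ on. We enlarge $k_2$ so that $4t_{k_2}\le r_1$.

For $k\ge k_2$, (3.6) holds and $k^{2s}\omega(2t_k)$ is nondecreasing. Lemma 2.2 with $q=4s$ gives, uniformly for large $k$,

$$\|z^{k+1}-p\|^2\le\Phi_{k+1}\le4k\,\omega(2t_k)=o(1/k).$$

By Lemma 2.3, $\|z^k-w^k\|=O(k^{-1/2})$, so $y^k=z^k$ from a uniform index on. This proves (3.7).

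Now let $T=\partial\varphi$, with $\min\varphi=0$. For $x\in\operatorname{dom}\varphi$ and $r>0$, let $\bar x$ minimize the coercive function $\varphi+r\|\cdot-x\|$. Then $T\bar x$ contains a vector of norm at most $r$, and $r\|\bar x-x\|\le\varphi(x)$. Consequently

$$d(x,S)\le\omega(r)+\varphi(x)/r.\tag{3.9}$$

For $k>k_2$ put

$$W_k=\varphi(x^k)/t_{k-1},\qquad \Psi_k=\|z^k-p\|^2+U_k+W_k.$$

The value $\Psi_{k_2+1}$ is uniformly bounded above, since $\varphi(x^k)\le\|v^k\|d_k$. By (3.9),

$$U_k+W_k/2\ge-\omega(2t_{k-1})\ge-\omega(4t_k).\tag{3.10}$$

Convexity gives

$$\langle v^{k+1},\xi^k-x^{k+1}\rangle\le(1-2\theta_k)\varphi(x^k)-\varphi(x^{k+1}).$$

Also $t_k/t_{k-1}\ge1-2/k\ge1-\theta_k/2$, so $(1-2\theta_k)t_{k-1}/t_k\le1-3\theta_k/2$. From (3.2) and (3.10) we obtain

$$\Psi_{k+1}\le(1-\theta_k)\Psi_k-\theta_k(U_k+W_k/2)\le(1-\theta_k)\Psi_k+\theta_k\,\omega(4t_k).$$

Lemma 2.2, applied to $\max\{\Psi_k,0\}$, yields $\Psi_{k+1}\le8s\,\omega(4t_k)$ uniformly for large $k$. By (3.10), $\|z^{k+1}-p\|^2\le\Psi_{k+1}+\omega(2t_k)$. This proves (3.8). $\square$

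## 4. Optimality of the Method

In this section $H$ is separable and infinite-dimensional. We begin again with the sharp case.

**THEOREM 4.1.** *If $\omega=\omega_\rho$ and $0<\mu=c\rho/R<1$, then $E_N\ge E_N^\partial\ge R(1-\sqrt\mu)^N$ for every $N\ge1$.*

*Proof.* Fix $\theta\in(\sqrt\mu,1)$. For $1\le i\le N+1$ put

$$\delta_i=\theta^{-1/2}(1-\theta)^{i-1},\qquad b_i=\kappa^2+\theta^2\sum_{l=1}^{i-1}\delta_l^2+\theta\delta_i^2.$$

Then $b_1=\kappa^2+1$ and

$$b_i-b_{i+1}=\theta^2(1-\theta)\delta_i^2>0.\tag{4.1}$$

So we can choose $\kappa>0$ with $b_{N+1}=1$. Given a frame $(e_0,\dots,e_{N+1})$ and a sign, define

$$a_i=\kappa e_0+\theta\sum_{l=1}^{i-1}\delta_le_l+\delta_ie_i\qquad(1\le i\le N),$$

$$a_{N+1}=p^\pm=\kappa e_0+\theta\sum_{l=1}^{N}\delta_le_l\pm\sqrt\theta\,\delta_{N+1}e_{N+1}.$$

For all $i$ we have $\langle a_i,p^\pm\rangle=b_i\ge1$, and $\|p^\pm\|=1$. Set

$$g_i(x)=b_i-\langle a_i,x\rangle,\qquad G_l=\max\{0,g_1,\dots,g_l\},$$

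and let $A_k=\mu\,\partial G_k$ and $T^\pm=\mu\,\partial G_{N+1}$.

The zero set of $T^\pm$ is $\{G_{N+1}=0\}$. It contains $p^\pm$ and lies in the half-space $\langle p^\pm,x\rangle\ge1$, so its point of least norm is $p^\pm$. Outside this set, every $v\in T^\pm x$ is $-\mu$ times a convex combination of the $a_i$. Hence $\|v\|\ge-\langle v,p^\pm\rangle\ge\mu$, and $T^\pm\in\mathcal M_\partial(\omega_\mu,1)$.

Let $x=J_{c'}^{A_k}\zeta$, where $k\le N$, $c'\le1$ and $|\langle\zeta,e_j\rangle|\le\eta$ for $j\ge k$. Then

$$\langle x,e_k\rangle\le\mu\delta_k+\eta,\qquad |\langle x,e_j\rangle|\le\eta\quad(j>k).$$

For $j>k$, the vector $a_k-a_j$ is orthogonal to $e_0,\dots,e_{k-1}$. Its $e_k$-coordinate is $(1-\theta)\delta_k$, and its $e_l$-coordinate has modulus at most $\delta_l$ for $l>k$. By (4.1),

$$g_j(x)-g_k(x)\le-(\theta^2-\mu)(1-\theta)\delta_k^2+\eta\sum_{l=1}^{N+1}\delta_l.$$

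Choose $\eta$ so small that the right side is negative for every $k\le N$. Then $G_{N+1}(x)=G_k(x)$. Since $G_{N+1}\ge G_k$ everywhere, $A_kx\subset T^\pm x$, and therefore $x=J_{c'}^{T^\pm}\zeta$.

Apply Lemma 2.4 with $n_k=k$ for $k<N$ and $n_N=N+1$. It gives

$$E_N^\partial\ge\tfrac12\|p^+-p^-\|=(1-\theta)^N.$$

Letting $\theta\downarrow\sqrt\mu$ finishes the proof. $\square$

For superlinear growth, (3.8) shows that subdifferentials cannot give the required bound on $E_N$. We add a monotone map with triangular structure. It improves the growth condition by a factor of order $N$ while still letting each query reveal only two new directions.

**THEOREM 4.2.** *If $\omega$ is superlinear of order at most $s$, then for all large $N$,*

$$E_N^2\ge\frac{3RN}{8}\,\omega\Big(\frac{R}{48cN^2}\Big),\qquad (E_N^\partial)^2\ge\frac{R}{16}\,\omega\Big(\frac{R}{48cN^2}\Big).$$

*Proof.* Put $r_0=1/(48N^2)$. For the first bound take $\chi=1$ and $\sigma=6N\omega(r_0)$. For the second take $\chi=0$ and $\sigma=\omega(r_0)$. Let $N$ be so large that $\sigma\le1/2$ and $1/(8N)\le r_1$. Set

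$$n=2N,\qquad \delta=\Big(\frac{n\sigma}{1-\sigma}\Big)^{1/2},\qquad h=\frac{\sigma}{2n+2},\qquad \eta=\frac{h}{4\delta}.$$

Then

$$\delta^2\le4N\sigma,\qquad \delta^2r_0\le h/2.\tag{4.2}$$

*Step 1: the operators.* Given a frame $(e_0,\dots,e_n)$, put $a_0=a_{n+1}=e_0$ and $a_i=e_0+\delta e_i$ for $1\le i\le n$. Define

$$g_i(x)=1-ih-\langle a_i,x\rangle\qquad(0\le i\le n+1).$$

Starting from $\Lambda_0=0$, define Lipschitz functions recursively by

$$\lambda_i=\big(g_i/\delta^2-2\Lambda_{i-1}\big)^+,\qquad \Lambda_i=\Lambda_{i-1}+\lambda_i\qquad(1\le i\le n+1).$$

In particular,

$$g_i\le\delta^2(\lambda_i+2\Lambda_{i-1})\le2\delta^2\Lambda_i.\tag{4.3}$$

For $1\le l\le n+1$ let

$$B_l=-\sum_{i=1}^l\lambda_ia_i,\qquad G_l=\max\{0,g_1,\dots,g_l\},\qquad D_l=\{x:g_i(x)\le\sigma\text{ for }0\le i\le l\}.$$

The map $B_l$ is monotone. Indeed, let $\Delta$ denote the difference of values at two points. The positive part is firmly nonexpansive, so

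$$\langle\Delta B_l,\Delta x\rangle=\sum_{i=1}^l\Delta\lambda_i\,\Delta g_i\ge\delta^2\sum_{i=1}^l\Delta\lambda_i\,(\Delta\lambda_i+2\Delta\Lambda_{i-1})=\delta^2(\Delta\Lambda_l)^2.$$

With $\iota$ denoting the indicator function, the operator

$$T_l=\chi B_l+\partial(r_0G_l+\iota_{D_l})$$

is therefore maximal monotone. It is a subdifferential when $\chi=0$. Every $v\in T_lx$ has the form

$$v=-\sum_{i=0}^lm_ia_i,\qquad m_0=\nu_0,\qquad m_i=\chi\lambda_i(x)+\alpha_i+\nu_i\quad(i\ge1).\tag{4.4}$$

Here $\alpha_i,\nu_i\ge0$, and $\nu_i=0$ if $g_i(x)<\sigma$. Also $\sum\alpha_i\le r_0$, with equality if $G_l(x)>0$.

*Step 2: the growth condition.* Since $\langle a_i,e_0\rangle=1$, (4.4) gives $\|v\|\ge\sum m_i$. If $G_l(x)>0$, then $\|v\|\ge r_0$. If $x\in D_l$ and $G_l(x)=0$, then $B_lx=0$ and $0\in T_lx$. Hence the zero set of $T_l$ is

$$S_l=\{x:g_0(x)\le\sigma,\ G_l(x)=0\}.$$

Let $x\notin S_l$, $v\in T_lx$ and $r=\|v\|\ge r_0$. The point $x+G_l(x)e_0$ belongs to $S_l$, so

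$$d(x,S_l)\le G_l(x)\le\sigma.$$

For $\chi=0$ this proves (1.2).

For $\chi=1$, (4.2) and (4.3) also give $G_l(x)\le2\delta^2r\le8N\sigma r$. Put $r'=\min\{r,1/(8N)\}\ge r_0$. Since $\omega(r)/r$ is nondecreasing on $(0,r_1]$,

$$d(x,S_l)\le8N\sigma r'=r'\,\frac{\omega(r_0)}{r_0}\le\omega(r')\le\omega(r).$$

In both cases $e_0\in S_l$, so $T_l\in\mathcal M(\omega,1)$.

*Step 3: the nearest zeros.* Take $T^-=T_n$ and $T^+=T_{n+1}$, and write $y=\langle x,e_0\rangle$. Both zero sets impose the constraints

$$\delta\langle x,e_i\rangle\ge1-ih-y\qquad(1\le i\le n).$$

In addition, $S_n$ requires $y\ge1-\sigma$, and $S_{n+1}$ requires $y\ge1-\sigma/2$. For fixed $y$, the least squared norm is

$$y^2+\delta^{-2}\sum_{i=1}^n\big((1-ih-y)^+\big)^2.$$

For $y\ge1-\sigma$, the derivative of this function is at least $2(1-\sigma)-2n\sigma/\delta^2=0$. So the nearest zeros $p^-$ and $p^+$ have $y=1-\sigma$ and $y=1-\sigma/2$, respectively. At both values all the numbers $1-ih-y$ are positive. Hence

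$$p^+-p^-=\frac\sigma2\Big(e_0-\frac1\delta\sum_{i=1}^ne_i\Big),\qquad \|p^+-p^-\|^2=\frac\sigma4.$$

*Step 4: two directions per query.* Let $1\le k\le N$, $i=2k-1$ and $A_k=T_{i+1}$. Let $x=J_{c'}^{A_k}\zeta$, where $c'\le1$ and $|\langle\zeta,e_j\rangle|\le\eta$ for $j\ge i$. Represent $(\zeta-x)/c'$ as in (4.4), and put $m_j=0$ for $j>i+1$. All functions below are evaluated at $x$.

Since $x=\zeta+c'\sum m_ja_j$, we have

$$g_j=g_0-jh-c'\delta^2m_j+\epsilon_j,\qquad|\epsilon_j|\le h/4\qquad(i\le j\le n+1).\tag{4.5}$$

Because $g_0\le\sigma$, it follows that $g_j<\sigma$ for $j\ge i$. Thus $x\in D_{n+1}$ and $\nu_i=\nu_{i+1}=0$. By (4.2) and (4.5), for $j>i$,

$$g_j-g_i\le-h/2+\delta^2(\chi\lambda_i+r_0)\le\chi\delta^2\lambda_i.$$

If $\chi=1$, (4.3) now gives $g_j\le2\delta^2\Lambda_i$, so $\lambda_j=0$ for every $j>i$. For either value of $\chi$ we conclude that $m_{i+1}=\alpha_{i+1}\le r_0$. A second use of (4.5) gives

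$$g_j-g_{i+1}\le-h/2+\delta^2r_0\le0\qquad(j>i+1).$$

Let $l\in\{n,n+1\}$. We have shown that $\chi B_lx=\chi B_{i+1}x$, and that $r_0G_l+\iota_{D_l}$ agrees at $x$ with its minorant $r_0G_{i+1}+\iota_{D_{i+1}}$. Therefore $A_kx\subset T^\pm x$, and $x=J_{c'}^{T^\pm}\zeta$.

Lemma 2.4, with $n_k=2k$ and $D=\sqrt\sigma/4$, gives both bounds. $\square$

Combining the upper and lower bounds gives the main result.

**THEOREM 4.3.** (i) *If $\omega$ is superlinear of order at most $s$, then for all large $N$,*

$$E_N^2\asymp RN\,\omega\Big(\frac{R}{cN^2}\Big),\qquad (E_N^\partial)^2\asymp R\,\omega\Big(\frac{R}{cN^2}\Big),$$

*with implied constants depending only on $s$. In particular, if $\omega(r)=ar^s$ near $0$, with $a>0$ and $s>1$, then*

$$E_N\asymp\sqrt{aR^{1+s}c^{-s}}\;N^{-(s-1/2)},\qquad E_N^\partial\asymp\sqrt{aR^{1+s}c^{-s}}\;N^{-s}.$$

(ii) *If $\omega=\omega_\rho$ and $0<\mu=c\rho/R<1$, there is a constant $K_\mu$ such that, for all $N\ge1$,*

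$$R(1-\sqrt\mu)^N\le E_N^\partial\le E_N\le K_\mu R(1-\sqrt\mu)^N.$$

*Proof.* For (i), use Theorem 4.2 and Theorem 3.4 with $k+1=\lfloor N/2\rfloor$. Constants can be moved out of $\omega$, because $\omega(\lambda r)\le\lambda^s\omega(r)$ for $\lambda\ge1$ and $\lambda r\le r_1$.

For (ii), use Theorems 4.1 and 3.2, noting that $z^N$ costs $N$ resolvents there. For $N<k_0$, return $u$ and enlarge $K_\mu$. $\square$

Finally, we show that tuning the parameters of (1.1) does not produce these rates. The parameters below may even depend on $T$.

**THEOREM 4.4.** (i) *For every modulus $\omega$, every $N\ge1$ and every $x^0$, there is $T\in\mathcal M_\partial(\omega,R)$ such that all sequences (1.1) with $t_k\in[0,1]$ and $c_k\in(0,c]$ satisfy*

$$\|x^N-P_Su\|^2\ge\frac R{16}\min\Big\{\frac R2,\ \omega\Big(\frac R{4cN}\Big)\Big\}.$$

(ii) *If $0<\mu=c\rho/R<1$, there is $T\in\mathcal M_\partial(\omega_\rho,R)$ such that all sequences (1.1) with $x^0=u$, $t_k\in[0,1)$ and $c_k\in(0,c]$ satisfy*

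$$\limsup_{k\to\infty}\|x^k-P_Su\|^{1/k}\ge1-\mu.$$

*Proof.* Choose orthonormal vectors $e_0,e_1$ with $e_1\perp x^0$, and put $\ell_k=\langle x^k,e_1\rangle$.

(i) Let $r=1/(4N)$ and $\sigma=\min\{1/2,\omega(r)\}$. We may assume $\sigma>0$. Set

$$\delta=\sqrt{\sigma/(1-\sigma)},\qquad a=e_0+\delta e_1,\qquad g(x)=1-\langle a,x\rangle,$$

$$D=\{x:g(x)\le\sigma,\ \langle x,e_0\rangle\ge1-\sigma\},\qquad T=\partial(rg^++\iota_D).$$

As in Step 2 above, a point $x\in D\setminus S$ has $d(x,S)\le\sigma$, and $\|v\|\ge r$ for all $v\in Tx$. So (1.2) holds. The projection of $0$ onto $\{g\le0\}$ is $(1-\sigma)a$. It lies in $S$ and has norm at most one, so it equals $p$.

The iteration gives

$$\ell_{k+1}=(1-t_k)\ell_k+c_k\delta(\alpha+\nu),$$

where $0\le\alpha\le r$, $\nu\ge0$, and $\nu=0$ if $g(x^{k+1})<\sigma$. In particular $\ell_k\ge0$ for all $k$. If $\nu>0$, then $\ell_{k+1}>0$, and $\langle x^{k+1},e_0\rangle\ge1-\sigma$ gives $g(x^{k+1})<\sigma$, a contradiction. Hence $\ell_N\le Nr\delta=\delta/4$. Since $\langle p,e_1\rangle\ge\delta/2$, the error is at least $\delta/4\ge\sqrt\sigma/4$.

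(ii) Fix $b\in(1+\mu,2)$ and let $T=\partial\varphi$, where

$$\varphi(x)=\mu\max\{0,\ 1-\langle e_0,x\rangle,\ b-\langle2e_0+e_1,x\rangle\}.$$

Then $p=e_0$, and outside $S$ every $v\in Tx$ has $\langle v,e_0\rangle\le-\mu$. So $T\in\mathcal M_\partial(\omega_\mu,1)$.

All values of $T$ have nonpositive $e_1$-coordinate, whence $\ell_{k+1}\ge(1-t_k)\ell_k$. Moreover $\ell_1>0$. Otherwise $x^1=ye_0$ with $0\le y\le\mu$, and at such a point only the third affine function is active, which forces $\ell_1=c_0\mu>0$.

If $x^k$ does not converge to $p$, the assertion is clear. If it does, the third function is eventually inactive, so $\|(1-t_k)x^k-x^{k+1}\|\le\mu$ for large $k$. It follows that $\limsup t_k\le\mu$. The bound

$$\|x^k-p\|\ge\ell_1\prod_{j=1}^{k-1}(1-t_j)$$

completes the proof. $\square$

*Remark 4.5.* Several ingredients come from convex minimization. When $T$ is the normal cone of $S$ and $t_k=\theta_k^2=t$ is constant, (3.1) is the triple momentum method of Van Scoy, Freeman and Lynch [18], in a two-sequence form (cf. [17]). It is then applied to the function with gradient $x-P_S((1-t)x+tu)$. Theorem 4.1 is the counterpart, for nearest zeros and variable resolvent steps, of the lower bound of Drori and Taylor [6]. Damping proportional to the square root of the Tikhonov parameter appears in [1]. The estimate (3.8) is a resolvent counterpart of [4, Theorem 3.8], without the logarithmic factor.

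For a general monotone operator there is no objective function, and the growth condition takes its place through (3.3). The resulting errors accumulate linearly, as they do for fast gradient methods with inexact oracles [5]. This accounts for the factor $k$ in (3.7). Theorem 4.2 shows that the loss belongs to the problem itself, even though every resolvent is exact. We have not determined the best constants in Theorem 4.3.
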